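# On survivable network polyhedra beyond series–parallel graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kerivin and Mahjoub showed that the survivable network design problem on series–parallel graphs with even connectivity types is a linear program, however large the types are. We show that this independence from the size of the types ends at treewidth two. When edges may be used repeatedly and all nodes have the same even type $k$, written in binary, the problem is NP-hard on cubic Halin graphs, which have treewidth three. Every polytope with integer vertices is affinely isomorphic to a face of one of the associated polyhedra. For each treewidth $t\ge3$, extended formulations need size $k^{\Omega(t)}$ in the worst case, and under the Exponential Time Hypothesis algorithms need time $k^{\Omega(t)}$. For arbitrary types at most $k$ we prove upper bounds of $k^{O(t)}$ in both cases, up to factors polynomial in the input size for fixed $t$. If each edge of a multigraph may be used only once, the problem is W[1]-hard with respect to pathwidth.

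*Keywords:* Survivable network; Polyhedron; Halin graph; Treewidth; Extension complexity

## 1. Introduction

A network that must withstand link failures needs several edge-disjoint routes between its important sites. In the standard model, each node $v$ of a graph $G=(V,E)$ has a *connectivity type* $r(v)\in\mathbb Z_+$ and each edge $e$ has a weight $w(e)\ge0$. The *survivable network design problem* (SNDP) asks for a lightest subgraph in which any two nodes $u,v$ are joined by $\min\{r(u),r(v)\}$ edge-disjoint paths. In the *multiple-copy SNDP*, an edge may be bought any number of times. We write $k$ for the largest type.

Kerivin and Mahjoub [18] described the polyhedra of both problems when the types are even and $G$ is series–parallel, that is, of treewidth at most two. Their theorem puts no bound on the types. It therefore solves the multiple-copy SNDP in time polynomial in $\log k$, by a linear program whose number of inequalities does not depend on $k$.

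In this paper we determine what remains of this at larger treewidth $t$.

* The multiple-copy SNDP with a uniform even type, written in binary, is NP-hard on cubic Halin graphs. Up to affine isomorphism, the faces of its polyhedra include all polytopes with integer vertices (Theorem 3 and Corollary 4).
* For every $t\ge3$, this problem requires extended formulations of size $k^{\Omega(t)}$ and, under the Exponential Time Hypothesis (ETH), time $k^{\Omega(t)}$ (Theorem 7). The SNDP on multigraphs is W[1]-hard with respect to pathwidth (Corollary 8).
* In both lower bounds the exponent of $k$ is optimal up to a constant factor, even if odd and non-uniform types are allowed (Theorem 11).

### 1.1. Complexity

Winter [23] solved the SNDP with types in $\{0,2\}$ on Halin graphs in linear time. Chalermsook et al. [6] gave an algorithm for arbitrary types that runs in time $f(k,t)|V|$. For types in $\{0,k\}$, the bound $|V|\exp(O(k^4t\log(kt)))$ is obtained in [5]. These bounds are at least exponential in $k$. Ours is polynomial in $k$, though doubly exponential in $t$. Other parameters are studied in [12].

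If requirements are prescribed separately for each pair of nodes, the problem contains Steiner forest, which is NP-hard at treewidth three [2]. That result does not apply to connectivity types, for which bounded $k$ and $t$ give a polynomial problem. We know of no earlier NP-hardness result for connectivity types at any fixed treewidth.

### 1.2. Formulation

For $W\subseteq V$, let $r(W)$ be the largest type in $W$, with $r(\emptyset)=0$, and let $\delta(W)$ be the set of edges leaving $W$. By Menger's theorem, the *solutions* of the multiple-copy SNDP are the vectors $x\in\mathbb Z^E$ with

$$x(e)\ge0\quad\text{for all } e\in E,\tag{1.1}$$

$$x(\delta(W))\ge\min\{r(W),r(V\setminus W)\}\quad\text{for all }\emptyset\ne W\subsetneq V.\tag{1.2}$$

Their convex hull is $P(G,r)$, and the convex hull of the 0/1 solutions is $\mathrm{SNDP}(G,r)$. We write $P(G,k)$ and $\mathrm{SNDP}(G,k)$ when all types equal $k$.

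### 1.3. The polyhedron $P(G,r)$

On series–parallel graphs, $P(G,k)$ was described by Cornuéjols et al. [8] for even $k$, and by Didi Biha and Mahjoub [11] for all $k$. By [18, Theorem 14], inequalities (1.1) and (1.2) describe $P(G,r)$ on these graphs whenever the types are even. Expressing (1.2) by flows gives a formulation with $O(|V||E|)$ inequalities. On Halin graphs, Barahona and Mahjoub [1] described $\mathrm{SNDP}(G,2)$.

Several earlier ideas enter our constructions. Pritchard [21] used tight cuts to produce extreme points of (1.1)–(1.2) with exponentially large denominators. Universality theorems are known for traveling salesman polytopes [3] and three-way transportation polytopes [10]. Ganian and Ordyniak [13] encoded Subset Sum by repeated doubling in integer programs of small treewidth. Superpolynomial lower bounds on extended formulations of knapsack polytopes appear in [20].

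### 1.4. Contents of the paper

Section 2 proves the theorem on Halin graphs from four claims, which are established in Section 3. Section 4 gives the lower bounds for larger treewidth and Section 5 the upper bounds. Section 6 contains concluding remarks.

### 1.5. Definitions and notations

Graphs are connected, have at least two edges and may have parallel edges. A *Halin graph* consists of a plane tree without nodes of degree two and a cycle through its leaves in their planar order. It has treewidth three.

The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities describing a polyhedron of which $P$ is an affine image. It does not increase on passing to a face or to an affine image.

We use ETH in the following form [15]: for some $\varepsilon>0$, 3-SAT with $n$ variables and $m$ clauses cannot be decided in time $O(2^{\varepsilon(n+m)})$. For parameterized complexity see [9]. The letter $f$ denotes a computable function that may change between occurrences.

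Two finite sets of vectors are *equivalent* if there are affine maps between them that restrict to mutually inverse bijections. For example, appending coordinates that are affine functions of the existing ones gives an equivalent set.

A finite set $S$ is *realized in* $(G,k)$ by a list of inequalities (1.1), (1.2) for the uniform type $k$ if the solutions making all of them tight form a set equivalent to $S$. This has two consequences.

* **(R1)** The polytope $\mathrm{conv}(S)$ is affinely isomorphic to a face of $P(G,k)$. Hence $\mathrm{xc}(P(G,k))\ge\mathrm{xc}(\mathrm{conv}(S))$.
* **(R2)** Let $wx\ge\beta$ be the sum of the listed inequalities. Then $S\ne\emptyset$ if and only if the minimum weight of a solution is $\beta$.

## 2. The polyhedron $P(G,k)$ on Halin graphs

In Sections 2–4 all types equal $k=2K$, where $K$ is a positive integer.

### 2.1. Structural properties

Let $D$ be a *triangulated polygon*, that is, a plane cycle whose interior is divided into triangles by chords. Add a vertex $o$ in the outer face, adjacent to all vertices of $D$. Call the result $D^+$, and let $G(D)$ be its planar dual. We identify the edges of $G(D)$ with those of $D^+$.

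**Lemma 1.** *The graph $G(D)$ is a cubic Halin graph. A vector $x\in\mathbb Z_+^E$ is a solution if and only if every cycle of $D^+$ has $x$-length at least $k$.*

**Proof.** All faces of $D^+$ are triangles, so $G(D)$ is cubic. The edges of $D$ form a tree in $G(D)$. Its inner nodes are the triangles of $D$, and its leaves are the faces at $o$. The edges at $o$ form a cycle through these leaves. Finally, the cycles of $D^+$ are the minimal nonempty cuts of $G(D)$. □

**Lemma 2.** *The solutions for which the cycle $ouv$ has length $2K$ for every edge $uv$ of $D$ are exactly the vectors*

$$x(ov)=K-q_v,\qquad x(uv)=q_u+q_v,\tag{2.1}$$

*where $q\in\{0,\dots,K\}^{V(D)}$ and the values of $q$ on each triangle of $D$ sum to at least $K$.*

**Proof.** Put $q_v=K-x(ov)$. The required equalities are then equivalent to (2.1). Under (2.1), a cycle $ov_1\dots v_m$ has length $2K+2\sum_{1<i<m}q_{v_i}$, and a cycle $C$ of $D$ has length $2q(V(C))$.

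Suppose $x$ is a solution. Then $x(ov)\ge0$ gives $q_v\le K$. If $u,u'$ are two neighbors of $v$ in $D$, the cycle $ouvu'$ gives $q_v\ge0$. The triangles of $D$ give the remaining conditions.

Conversely, let $q$ be as stated. Then $x\ge0$, and every cycle through $o$ has length at least $2K$. A cycle $C$ of $D$ encloses a triangle. The vertices of this triangle lie on $C$, because $D$ has no interior vertex. So $C$ also has length at least $2K$. □

A *pattern* is a triangulated polygon in which some triangles are *marked* and some vertices are *fixed* at $0$ or at $K$. Its solutions are the vectors $q$ of Lemma 2 that take the fixed values and sum to exactly $K$ on each marked triangle.

By the proof above, each of these extra conditions says that one inequality (1.1) or (1.2) is tight. Hence *the solution set of a pattern on $D$ is realized in $(G(D),2K)$.*

### 2.2. The faces of $P(G,k)$

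**Theorem 3.**

(i) *Let $a_1,\dots,a_n,\beta,L$ be positive integers with $2^L>\max\{\beta,\sum_i a_i\}$. The set $\{y\in\{0,1\}^n: ay=\beta\}$ is realized in $(G,2^{L+1})$ for a cubic Halin graph $G$ with $O(nL)$ nodes. The construction takes time polynomial in $n$ and $L$.*

(ii) *Every polytope with integer vertices is affinely isomorphic to a face of $P(G,k)$ for some cubic Halin graph $G$ and some even $k$.*

**Proof.** An *arithmetic system* has variables ranging over $\{0,\dots,K\}$ and constraints of the forms

$$z=K,\qquad z=z'+z'',\qquad z=mz'.\tag{2.2}$$

Here the *multiplier* $m$ is a positive integer, and the variables of one constraint are distinct. The *size* of the system is the number of variables and constraints plus the sum of the multipliers. The system is *acyclic* if its variable–constraint incidence graph is a forest. We use four claims, proved in Section 3.

**Claim 1.** *The solution set of an acyclic system of size $s$ is equivalent to that of a pattern with $O(s)$ vertices.*

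**Claim 2.** *Let $K=2^L$ with $L\ge1$, and let $c\in\{0,\dots,K\}$. Some acyclic system of size $O(L)$ has a unique solution, in which a designated variable equals $c$.*

**Claim 3.** *For $K=2^L$, the set in (i) is equivalent to the solution set of an acyclic system of size $O(nL)$.*

**Claim 4.** *For a suitable $K$, the set of integer points of a nonempty polytope with integer vertices is equivalent to the solution set of an acyclic system.*

The constructions in Claims 1–3 take time polynomial in the stated sizes. Solution sets of patterns are realized in cubic Halin graphs. Thus (i) follows from Claims 1 and 3, and (ii) follows from Claims 1 and 4 together with (R1). □

**Corollary 4.**

(i) *The multiple-copy SNDP is NP-hard on cubic Halin graphs when all types equal the same power of two, written in binary.*

(ii) *There is a constant $\alpha_0>0$ such that, for infinitely many even $k$, some cubic Halin graph $G$ with $O(\log^3k)$ nodes has $\mathrm{xc}(P(G,k))\ge k^{\alpha_0}$.*

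**Proof.** (i) Theorem 3(i) and (R2) give a reduction from Subset Sum.

(ii) For even $n\ge4$, put

$$a_{ij}=2^i+2^j+4^n\quad(0\le i<j<n),\qquad \beta=2^n-1+\tfrac n2\,4^n .$$

All the terms $2^i+2^j$ together sum to less than $4^n$. So $ay=\beta$ holds exactly when $y$ selects $n/2$ pairs whose $n$ powers of two sum to $2^n-1$. This number has $n$ binary ones, so these powers must be distinct. The solutions are therefore the perfect matchings of the complete graph on $n$ nodes.

Rothvoss [22] proved that their convex hull has extension complexity $2^{\Omega(n)}$. Apply Theorem 3(i) with $L=3n$, and then (R1). □

## 3. Proofs of the claims

**Proof of Claim 1.** We first show how to *join* two disjoint patterns at one unfixed vertex of each. Identify the two vertices, and call the result $v$. Take a boundary edge $vu$ of the first polygon and a boundary edge $vu'$ of the second. Add a vertex $p$ fixed at $K$, together with the unmarked triangles $vup$ and $vpu'$.

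The result is a triangulated polygon. The new triangles impose no condition, because they contain $p$. So the solutions of the new pattern are the pairs of solutions that agree at $v$.

Next we give a pattern for each constraint (2.2). Vertices are named by their values.

* For $z=K$, take a marked triangle consisting of $z$ and two vertices fixed at $0$.
* For $z=z'+z''$, take a marked triangle $z'z''c$. Join it at $c$ to a marked triangle consisting of $c$, $z$ and a vertex fixed at $0$. The conditions read $c=K-z'-z''=K-z$.
* For $z=mz'$, make $z'$ adjacent to all vertices of a path $u_0,v_1,u_1,\dots,v_m,u_m$, where $u_0$ is fixed at $0$ and $u_m=z$. Mark the triangles $z'u_{j-1}v_j$. On each edge $v_ju_j$, attach a marked triangle whose third vertex is fixed at $0$. The marked triangles force $u_j=jz'$ and $v_j=K-jz'$. Each unmarked triangle $z'v_ju_j$ then has sum $K+z'\ge K$.

In each case, values of the variables in $\{0,\dots,K\}$ extend to a solution of the pattern exactly when they satisfy the constraint. The extension is unique and affine.

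An unmarked triangle with one vertex fixed at $K$ represents a void constraint on its other two vertices. By adding void constraints we may assume that the incidence graph is a tree. Traverse this tree, joining the pattern of each new constraint at its one variable already present. □

**Proof of Claim 2.** The value $K$ is given by one constraint. With fresh variables $u,u'$, the constraints $u=K$, $u'=K$, $u=u'+z$ force $z=0$. The constraints $u=K$, $u=2z$ force $z=K/2$.

Now let $c<K$. Force $c_0=0$, and for $j=0,\dots,L-1$ impose

$$c_j=2h_j,\qquad c_{j+1}=h_j+e_j .$$

Here $e_j$ is forced to $K/2$ if the binary digit of $2^j$ in $c$ is one, and to $0$ otherwise. By induction $c_j=2^{L-j}(c\bmod 2^j)$. This value is less than $K$, and it is even for $j<L$. So the system has a unique solution, and in it $c_L=c$. □

Using a fresh copy of this system each time, we may impose $z=c$ on a variable $z$, or impose $z\le c$ through a slack variable. Neither operation creates a cycle. We impose $z_1+\dots+z_n=c$ through partial sums. All auxiliary variables are affine functions of the original ones.

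**Proof of Claim 3.** For each $i$ take variables $y_i=y_{i,0},y_{i,1},\dots,y_{i,L},z_i,z_i'$ and impose

$$y_{i,j}=2y_{i,j-1}\ \ (1\le j\le L),\qquad y_{i,L}=z_i+z_i',\qquad z_i\le a_i,\qquad z_i'\le K-a_i .$$

Since $Ky_i=y_{i,L}\le K$, we have $y_i\in\{0,1\}$. In both cases the only possible values are $z_i=a_iy_i$ and $z_i'=(K-a_i)y_i$. Finally impose $\sum_iz_i=\beta$. This links $n$ disjoint trees through one variable of each, so the system is acyclic. □

**Proof of Claim 4.** After a translation and the addition of slack variables, the set becomes $\{y\in\{0,\dots,U\}^n:By=b\}$ with $B$ and $b$ integral. Choose an integer $M$ larger than every $|B_iy-b_i|$ on this box.

On the box, $By=b$ is equivalent to $\sum_iM^i(B_iy-b_i)=0$. Indeed, in a vanishing sum the first nonzero residual would be divisible by $M$.

Replace $y_j$ by $U-y_j$ wherever its coefficient is negative. We obtain a single equation $ay=\beta$ with $a\ge0$. Let $K\ge 2$ be a power of two larger than $U(1+\sum_ja_j)$. Impose $y_j\le U$ for all $j$, and $z_j=a_jy_j$ whenever $a_j>0$. If $a\ne0$, also impose $\sum_jz_j=\beta$. This system is acyclic. □

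## 4. Lower bounds for larger treewidth

### 4.1. Realizing systems with cycles

Suppose the constraints of a system are listed in order. A variable is *alive* from the first constraint containing it to the last. The *width* of the list is the largest number of variables alive at one constraint.

The next construction resembles the exclusive-or gadgets used for Hamiltonian circuits [14].

**Lemma 5.** *Consider an arithmetic system with $m$ constraints, width $\omega$ and multipliers at most $2$, in which every variable occurs. Its solution set is realized in $(G,2K)$ for a simple graph $G$ with $O(m)$ nodes and pathwidth at most $4\omega+25$. The construction takes polynomial time.*

**Proof.** We rewrite each constraint using at most three fresh variables.

* The constraint $z=z'$ becomes $z+u=K$, $z'+u=K$.
* The constraint $z=z'+z''$ becomes $z+u=K$, $z'+z''+u=K$.
* The constraint $z=2z'$ becomes $z''=z'$, $z=z'+z''$, and these are rewritten as above.

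We obtain an equivalent list of equations $q(F_i)=K$ in variables $q_j\in\{0,\dots,K\}$. Each $F_i$ has at most three elements, and the width is at most $\omega+3$.

The graph has a node $o$ and a node $s_i$ for each equation. Suppose $q_j$ occurs in the equations $i_1<\dots<i_h$. Create $h+1$ *squares* $Q_\nu=\{a_\nu,b_\nu,c_\nu,d_\nu\}$, $0\le\nu\le h$, private to $j$, and the two cycles

$$C_j:\ o,\ a_0,b_0,c_0,d_0,\ s_{i_1},\ a_1,b_1,c_1,d_1,\ s_{i_2},\ \dots,\ s_{i_h},\ a_h,b_h,c_h,d_h,\ o,$$

$$C_j':\ o,\ b_0,a_0,d_0,c_0,\ b_1,a_1,d_1,c_1,\ \dots,\ b_h,a_h,d_h,c_h,\ o.$$

Let $G$ be the union of all these cycles. Each square induces a 4-cycle $abcd$, and each of its nodes has exactly one further edge.

We require tightness of $\delta(v)$ for every node $v\ne o$. For every square we also require tightness of $\delta(\{a,b\})$, $\delta(\{c,d\})$ and $\delta(\{a,b,c,d\})$.

Let $x$ be a solution meeting these requirements. In each square they give $x(ab)=x(cd)=K$ and $x(bc)+x(ad)=K$. Put $q=x(bc)$. The further edges at $a$ and $d$ then have value $q$, and those at $b$ and $c$ have value $K-q$. The edges $c_{\nu-1}b_\nu$ show that all squares of $j$ have the same value $q=q_j$. Hence, with $\chi$ denoting incidence vectors,

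$$x=\sum_j\bigl(q_j\chi^{C_j}+(K-q_j)\chi^{C_j'}\bigr).\tag{4.1}$$

Tightness at $s_i$ now says that $q(F_i)=K$.

Conversely, let $q$ satisfy the equations, and define $x$ by (4.1). The listed cuts are tight. Every node $v\ne o$ lies on cycles of (4.1) whose coefficients sum to $K$, and all these cycles pass through $o$. So every cut separating $v$ from $o$ has value at least $2K$, and $x$ is a solution.

For the path decomposition, let bag $i$ contain $o$ and $s_i$. For each variable, put $Q_0$ in bag $i_1$ and $Q_h$ in bag $i_h$. For $0<\nu<h$, put $Q_\nu$ in all bags from $i_\nu$ to $i_{\nu+1}$. Bag $i$ then holds one square for each variable alive at $i$, and one more for each member of $F_i$. Its size is at most $2+4(\omega+6)$. □

**Lemma 6.** *There is a constant $t_0$ with the following property. Let $p\ge1$ and $\ell\ge2$, and let $\varphi$ be a list of $m$ clauses with at most three literals each. Suppose that $\varphi$ has $p\ell$ global variables, and that each other variable occurs only within three consecutive clauses. Then the set of satisfying assignments is realized in $(G,2^{\ell+1})$ for a simple graph $G$ with $O((m+p)\ell)$ nodes and pathwidth at most $4p+t_0$. The construction takes time polynomial in $m$, $p$ and $\ell$.*

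**Proof.** We build an arithmetic system with $K=2^\ell$. First halve $K$ repeatedly to obtain a variable $\iota$ of value $1$. A variable $y$ is *made a bit* by the constraint $\iota=y+\bar y$, where $\bar y$ is fresh.

Split the global variables into $p$ groups of size $\ell$. Each group is represented by a single variable, its *register*. To *unpack* a register $R=R_0$, impose in order, with fresh variables,

$$R_j=h_j+y_j,\qquad \iota=y_j+\bar y_j,\qquad h_j=2R_{j+1}\qquad(0\le j\le\ell-2),$$

and make $y_{\ell-1}=R_{\ell-1}$ a bit. These constraints are solvable exactly when $R<2^\ell$. The $y_j$ are then the binary digits of $R$, and all the variables involved are affine functions of them. Only $O(1)$ of these variables are alive at a time.

Unpack every register once. Then treat the clauses in order, assuming that the literals of a clause involve distinct variables. For each literal on a global variable, unpack its register afresh and take the appropriate $y_j$ or $\bar y_j$. Make each non-global variable a bit at its first occurrence. Add the literals of the clause, and require their sum to equal $\iota$ plus a slack variable. The sum is in range because $K\ge4$.

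The solution set of this system is equivalent to the set of satisfying assignments. Apart from the $p$ registers, only $O(1)$ variables are alive at any constraint. Apply Lemma 5. □

### 4.2. The dependence on $k$

**Theorem 7.**

(i) *There is a constant $\alpha>0$ such that, for every $t\ge3$ and infinitely many even $k$, some simple graph $G$ of treewidth at most $t$ with $O(t^2\log^3k)$ nodes has $\mathrm{xc}(P(G,k))\ge k^{\alpha t}$.*

(ii) *Under ETH there is a constant $\alpha'>0$ such that, for every $t\ge3$, the multiple-copy SNDP with a uniform even type $k$ on simple graphs of treewidth at most $t$ cannot be solved in time $k^{\alpha't}$ times a polynomial in the input size. The polynomial may depend on $t$.*

**Proof.** Suppose first that $t\ge2t_0+8$. Put $p=\lfloor(t-t_0)/4\rfloor$, so that $p\ge t/8$.

For (i), take global variables $y_1,\dots,y_{p\ell}$. For each $i<j$, express $y_{ij}=y_i\wedge y_j$ by three consecutive clauses. The satisfying assignments are the vertices of the correlation polytope on $p\ell$ variables, whose extension complexity is at least $1.5^{p\ell}$ [17]. Lemma 6 realizes them with $k=2^{\ell+1}\le1.5^{4\ell}$ and $O(p^2\ell^3)$ nodes. By (R1), $\mathrm{xc}(P(G,k))\ge k^{t/32}$.

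For (ii), take a 3-SAT instance with $n$ variables and $m$ clauses. Make all variables global, and pad their number to $p\ell$ with $\ell=\max\{2,\lceil n/p\rceil\}$. Lemma 6 and (R2) reduce the instance in polynomial time to one with $k^{\alpha't}\le2^{8\alpha'n+3\alpha't}$. For $\alpha'\le\varepsilon/16$, the supposed algorithm contradicts ETH.

Finitely many values of $t$ remain. For these we use Halin graphs and decrease $\alpha$ and $\alpha'$ as needed. Part (i) follows from Corollary 4(ii). For (ii), the standard reduction from 3-SAT to Subset Sum [7, Section 34.5.5] produces $O(n+m)$ numbers with $O(n+m)$ digits. Theorem 3(i) and (R2) then give an instance with $k=2^{O(n+m)}$. □

**Corollary 8.** *On multigraphs with a uniform even type, the SNDP is W[1]-hard with respect to pathwidth. Under ETH it cannot be solved in time $f(t)|E|^{o(t)}$ at treewidth $t$, even with polynomially bounded weights. For each $t\ge3$, infinitely many such instances of treewidth at most $t$ have $\mathrm{xc}(\mathrm{SNDP}(G,k))\ge|E|^{\alpha t/2}$.*

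**Proof.** In the instances above, replace every edge by $k$ parallel edges of the same weight. This changes neither treewidth nor pathwidth. All the solutions in our realizations satisfy $x\le k$. So summing over parallel edges maps a face of the new polytope onto the realized face, and (R2) still applies. The last two statements follow from Theorem 7 and its proof, since in part (i) the new graph has at most $k^2$ edges for large $k$.

For W[1]-hardness we reduce from finding a clique of size $p$ in a graph $H$. Number the nodes of $H$ with $\ell$ bits, where $2^\ell=O(|V(H)|)$, and take $p$ groups of $\ell$ global variables. For each two groups and each ordered pair of $\ell$-bit numbers that is not an edge of $H$, write a clause forbidding that pair.

Split each clause in the usual way into a chain of three-literal clauses. Every new variable occurs in two consecutive clauses, so Lemma 6 applies. It gives pathwidth at most $4p+t_0$ and $k=O(|V(H)|)$. The resulting multigraph has polynomial size. □

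## 5. Matching upper bounds

The types are now arbitrary, with maximum $k\ge1$ attained at a node $\rho$. Inequalities (1.2) become $x(\delta(W))\ge r(W)$ for all $W\subseteq V\setminus\{\rho\}$. A solution remains a solution when its values above $k$ are lowered to $k$. So we restrict edge values to $\{0,\dots,b\}$, where $b=1$ for the SNDP and $b=k$ for the multiple-copy SNDP.

A dynamic program that records all cut values at a separator has $k^{2^{O(t)}}$ states. We show that $O(t)$ of these values determine the others accurately enough.

### 5.1. Structural properties of separators

For $A\subseteq E$, let $V(A)$ be the set of ends of its edges, and put $X_A=(V(A)\cap V(E\setminus A))\setminus\{\rho\}$. For $y\in\{0,\dots,b\}^A$ and $S\subseteq X_A$, define the *supply* and the *deficit*

$$g_y(S)=\min_W\,y(\delta(W)\cap A),\qquad d_y(S)=\max_W\,\max\{0,\ r(W)-y(\delta(W)\cap A)\}.$$

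Here $W$ ranges over the subsets of $V(A)\setminus\{\rho\}$ with $W\cap X_A=S$.

**Lemma 9.** *Let $y$ and $z$ be vectors on $A$ and $E\setminus A$ respectively.*

(a) *The vector $(y,z)$ is a solution if and only if $d_y\le g_z$ and $d_z\le g_y$.*

(b) *If $d_y(S),d_y(T)>0$, then for $(S',S'')=(S\cap T,S\cup T)$ or for $(S',S'')=(S\setminus T,T\setminus S)$ we have both*
$$d_y(S)+d_y(T)\le d_y(S')+d_y(S''),\qquad g_z(S')+g_z(S'')\le g_z(S)+g_z(T).$$

(c) *Let $A$ be partitioned into $A_1,A_2$, and write $y=(y_1,y_2)$. Let $T$ range over the subsets of $X_{A_1}\cup X_{A_2}$ with $T\cap X_A=S$, and put $T_i=T\cap X_{A_i}$. Then*
$$g_y(S)=\min_T\,\bigl(g_{y_1}(T_1)+g_{y_2}(T_2)\bigr),$$
$$d_y(S)=\max_T\,\max\{0,\ d_{y_1}(T_1)-g_{y_2}(T_2),\ d_{y_2}(T_2)-g_{y_1}(T_1)\}.$$

**Proof.** For two disjoint edge sets, choosing $W$ amounts to choosing its parts $W_1,W_2$ on the two sides so that they agree on the common nodes. The cut values add, and $r(W)=\max\{r(W_1),r(W_2)\}$. Since supplies are nonnegative, this gives (a) and (c).

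For (b), take any sets $W,W'$. If $r(W)$ or $r(W')$ is attained in $W\cap W'$, then $r(W)+r(W')\le r(W\cap W')+r(W\cup W')$. Otherwise $r(W)+r(W')=r(W\setminus W')+r(W'\setminus W)$. Neither replacement increases the sum of the two cut values, and both commute with intersecting with $X_A$.

Choose the replacement that suits the sets attaining $d_y(S)$ and $d_y(T)$. Apply it to those sets, and also to the sets attaining $g_z(S)$ and $g_z(T)$. □

Call a pair $(d,g)$ of integer functions on the subsets of a set $X$ *admissible* if $0\le d\le k$, $d\le g\le k|E|$, and the pair has property (b). For every solution $(y,z)$, both $(d_y,g_z)$ and $(d_z,g_y)$ are admissible.

The next lemma rests on Jain's uncrossing argument [16], which we apply to all sets in order of their slack.

**Lemma 10.** *Let $s,N\ge1$ be integers and $|X|\le s$. There is an explicit family $\mathcal N$ of at most $f(s)\,k^{2s+1}|E|\,N^{2^s}$ rational-valued functions on the subsets of $X$ with the following property. For every admissible pair $(d,g)$ and every $j\in\{1,\dots,N\}$, some $\tau\in\mathcal N$ satisfies*

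$$d+\tfrac{j-1}{N}(g-d)\ \le\ \tau\ \le\ d+\tfrac jN(g-d).\tag{5.1}$$

**Proof.** Put $\sigma=g-d$. Two sets *overlap* if they meet and neither contains the other. Scan the sets $S$ with $d(S)>0$ in nondecreasing order of $\sigma(S)$. Add $S$ to a family $\mathcal L$ if it overlaps no set already there. Then $\mathcal L$ is laminar, so $|\mathcal L|\le2s$.

Let $i(S)$ be the number of members of $\mathcal L$ that overlap $S$. We show by induction on $i(S)$ that each $S\subseteq X$ has a vector $c^S\in\mathbb Z^{\mathcal L}$ with

$$\|c^S\|_1\le3^{i(S)},\qquad |d(S)-\hat d(S)|\le2^{i(S)}\sigma(S),\qquad\text{where }\hat d(S)=\sum_{L\in\mathcal L}c^S_L\,d(L).\tag{5.2}$$

If $d(S)=0$, take $c^S=0$. If $S\in\mathcal L$, take the unit vector of $S$.

Otherwise $S$ overlaps some $L\in\mathcal L$ with $\sigma(L)\le\sigma(S)$. Let $S',S''$ be given by (b) for $S$ and $L$, and put $\Delta=d(S')+d(S'')-d(S)-d(L)$. By (b), $\Delta\ge0$ and

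$$\Delta+\sigma(S')+\sigma(S'')\le\sigma(S)+\sigma(L)\le2\sigma(S).$$

A member of $\mathcal L$ that overlaps $S'$ or $S''$ also overlaps $S$. This is checked separately for members that contain $L$, lie in $L$, or are disjoint from $L$. Since $L$ itself overlaps neither set, both $i(S')$ and $i(S'')$ are less than $i=i(S)$.

Take $c^S=c^{S'}+c^{S''}-c^L$. Its norm is at most $2\cdot3^{i-1}+1\le3^i$. The error is at most $\Delta+2^{i-1}(\sigma(S')+\sigma(S''))\le2^i\sigma(S)$. This proves (5.2).

If $\sigma(S)=0$, put $\tau(S)=\hat d(S)=d(S)$. Otherwise choose the integer $h$ with $2^h\le\sigma(S)<2^{h+1}$. The interval (5.1) at $S$ has length at least $2^h/N$, so it contains a number

$$\tau(S)=\hat d(S)+m\,2^h/N\qquad\text{with } m\in\mathbb Z.$$

By (5.2), $|m|\le2N(4^s+1)$.

Thus $\tau$ is specified by a list of at most $2s$ numbers $d(L)\le k$, together with a triple $(c^S,h,m)$ for each $S$. Let $\mathcal N$ consist of all functions specified by such data within the stated bounds. There are at most $f(s)\,k^{2s}(N\log_2(k|E|))^{2^s}$ of them. Finally, $(\log_2M)^{2^s}\le f(s)M$ for all $M\ge2$. □

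### 5.2. An algorithm and an extended formulation

Part (i) below uses the method of representative sets (see [9]). Part (ii) turns a dynamic program into a linear program, in the manner of [19].

**Theorem 11.** *Let $G$ have treewidth at most $t$, and let the largest type be $k\ge1$.*

(i) *The SNDP and the multiple-copy SNDP can be solved in time $f(t)\,k^{O(t)}$ times a fixed polynomial in the input size.*

(ii) $\mathrm{xc}(P(G,r))\le k^{O(t)}|E|^{f(t)}$.

**Proof.** Compute a tree decomposition of width at most $t$ [4]. Assign each edge to a bag containing its ends, and make the tree binary. This gives a rooted binary tree whose leaves are the edges of $G$. We identify each tree node with the set $A$ of edges below it; then $|X_A|\le t+1$. Let $\mathcal N_A$ be the family of Lemma 10 for $X_A$, with $s=t+1$.

(i) Take $N=1$. Call a set $R$ of vectors on $A$ *representative* if, for every solution $(y,z)$, some $y'\in R$ has $wy'\le wy$ and makes $(y',z)$ a solution. At a leaf we keep all $b+1$ values.

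If $R_1,R_2$ are representative for the children of $A$, then $R_1\times R_2$ is representative for $A$, as one sees by replacing the two parts in turn. The supplies and deficits of its members are computed by Lemma 9(c). For each pair $(\tau,\gamma)\in\mathcal N_A^2$, keep one lightest $y\in R_1\times R_2$ with $d_y\le\tau$ and $\gamma\le g_y$, if there is one.

The vectors kept are still representative. Indeed, let $(y,z)$ be a solution with $y\in R_1\times R_2$. Lemma 10 gives $\tau,\gamma$ with $d_y\le\tau\le g_z$ and $d_z\le\gamma\le g_y$. The vector $y'$ kept for this pair has $wy'\le wy$, $d_{y'}\le g_z$ and $d_z\le g_{y'}$. By Lemma 9(a), $(y',z)$ is a solution.

Each table has at most $f(t)k^{4t+6}|E|^2$ entries. The table at the root contains an optimal solution whenever a solution exists.

(ii) Let $n_A$ be the number of nodes in the subtree at $A$, and take $N=n_E=2|E|-1$. A *labeling* gives each edge a value $x(e)\in\{0,\dots,k\}$ and each tree node $A$ a pair $(\tau_A,\gamma_A)\in\mathcal N_A^2$. It is *valid* if the following three conditions hold.

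* At a leaf $A=\{e\}$, we have $d_{x(e)}\le\tau_A$ and $\gamma_A\le g_{x(e)}$.
* At the root, $\tau_E(\emptyset)\le0$.
* At a node $A$ with children $A_1,A_2$, for all $S$ and $T$ as in Lemma 9(c),

$$\gamma_A(S)\le\gamma_{A_1}(T_1)+\gamma_{A_2}(T_2),\tag{5.3}$$

$$\tau_A(S)\ge\max\{0,\ \tau_{A_1}(T_1)-\gamma_{A_2}(T_2),\ \tau_{A_2}(T_2)-\gamma_{A_1}(T_1)\}.\tag{5.4}$$

In a valid labeling, induction with Lemma 9(c) gives $d_{x|A}\le\tau_A$ and $\gamma_A\le g_{x|A}$ at every tree node. Hence $d_x(\emptyset)=0$, and $x$ is a solution.

Conversely, let $x\le k$ be a solution. At a tree node $A$, write $x=(y,z)$ with $y=x|A$. By Lemma 10, with $j=n_A$ and $j=N-n_A+1$, we can choose labels such that

$$\tfrac{n_A-1}{N}(g_z-d_y)\le\tau_A-d_y\le\tfrac{n_A}{N}(g_z-d_y),$$

$$\tfrac{n_A-1}{N}(g_y-d_z)\le g_y-\gamma_A\le\tfrac{n_A}{N}(g_y-d_z).$$

The leaf conditions hold, and $\tau_A\ge0$. The root condition holds because $g_z=0$ there.

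Now fix an inner node $A$ and a set $T$, and omit the arguments $S,T_1,T_2$. Put $\theta=(n_A-1)/N=(n_{A_1}+n_{A_2})/N$. The set $X_{A_1}\cup X_{A_2}$ consists of the nodes other than $\rho$ that meet at least two of $A_1$, $A_2$, $E\setminus A$. So Lemma 9(c) applies, with the same $T$, to the union of any two of these three parts.

It shows that $g_{y_1}-d_{(y_2,z)}$ and $g_{y_2}-d_{(y_1,z)}$ are both at most $g_{y_1}+g_{y_2}-d_z$. Therefore

$$\gamma_{A_1}+\gamma_{A_2}\ \ge\ (1-\theta)(g_{y_1}+g_{y_2})+\theta d_z\ \ge\ (1-\theta)g_y+\theta d_z\ \ge\ \gamma_A .$$

It also shows that $g_{(y_2,z)}-d_{y_1}$ and $g_{y_2}-d_{(y_1,z)}$ are both at most $g_{y_2}+g_z-d_{y_1}$. Therefore

$$\tau_{A_1}-\gamma_{A_2}\ \le\ (1-\theta)(d_{y_1}-g_{y_2})+\theta g_z\ \le\ (1-\theta)d_y+\theta g_z\ \le\ \tau_A .$$

The same holds with the children exchanged. So (5.3) and (5.4) hold, and the labeling is valid.

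To form the linear program, introduce at each tree node a nonnegative variable for each locally valid configuration. At an inner node, a configuration consists of its own label and those of its children. At a leaf, it consists of the label and the edge value. Require these variables to form a probability distribution at each tree node. Require also that a child and its parent induce the same distribution on the child's label.

Sampling from the root downwards extends any such distributions to a distribution on valid labelings. Conversely, every valid labeling gives a feasible point. So the vector of expected edge values ranges exactly over the convex hull of the solutions with $x\le k$. Adding the cone $\mathbb R_+^E$ gives $P(G,r)$.

The number of inequalities is at most $N(k+1)\max_A|\mathcal N_A|^6+|E|$, which is at most $k^{12t+19}|E|^{f(t)}$. □

## 6. Concluding remarks

Let $\eta(t)$ be the infimum of the numbers $\eta\ge0$ for which $\mathrm{xc}(P(G,r))$ is at most $k^\eta$ times a polynomial in $|E|$, over all graphs of treewidth at most $t$ and all even types. The theorem of Kerivin and Mahjoub gives $\eta(2)=0$. Theorems 7 and 11 give, with no complexity assumption,

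$$\alpha t\ \le\ \eta(t)\ \le\ 12t+19\qquad\text{for all }t\ge3 .$$

Under ETH, the best exponent of $k$ in the running time is likewise $\Theta(t)$ for $t\ge3$.

The NP-hardness in Corollary 4 depends on writing $k$ in binary. By Theorem 11, this restriction cannot be removed unless P = NP. For the same reason, the SNDP without repeated edges is polynomial at every fixed treewidth, since types above $|E|+1$ may be lowered to that value. For that problem, Corollary 8 and Theorem 11 show that the optimal degree of the polynomial is $\Theta(t)$ under ETH.

We have not determined the constants in these exponents, in particular the value of $\eta(3)$. We also do not know whether the doubly exponential factor $f(t)$ in Theorem 11(i) can be made singly exponential.
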